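# Weighted LMS Attains the Dimension-Free Minimax Limits of In-Network Adaptive Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—The classical least mean-square (LMS) filter is $H^\infty$ optimal. This paper finds the corresponding limits for cooperating sensors. The setting is any known finite communication pattern with ideal links, and regressors subject to norm, correlation or spectral bounds. Three minimax values are determined exactly: the gain from the parameter to the prediction errors, the residual energy in bounded noise, and the regret. Each is attained by an LMS recursion with fixed scalar weights. The guarantees hold in every dimension. The converses hold once the dimension reaches the number of observations, and they cover nonlinear algorithms with unlimited communication. For a static parameter and norm bounds, the optimal gain is the weight of a heaviest antichain of the causal order, and a single-hop diffusion recursion attains it. Without noise, it is attained with no knowledge of the network. For a static parameter on a fixed connected graph, a bridge-sensor algorithm is optimal within a logarithmic factor, both for weakly correlated regressors and for arbitrary bounded regressors in white Gaussian noise. Its gain from link noise does not grow with the horizon.**

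***Index Terms*—Distributed estimation, $H^\infty$ filtering, LMS algorithm, minimax regret, wireless sensor networks (WSNs).**

## I. Introduction

Distributed adaptive filters are meant for sensors that have no reliable statistical model of their data. Incremental LMS [2] passes one estimate around a cycle, and diffusion LMS [3], [4] averages neighboring estimates. The D-LMS algorithm of Schizas, Mateos and Giannakis [1] couples sensors through multipliers and bridge nodes. Its authors sought the behavior of centralized LMS from simple single-hop processing, and left the optimal design of its weights open. Later work compared such recursions under statistical assumptions [5]–[7]. These comparisons do not say how well the best possible in-network algorithm can do without a model, or whether it resembles LMS.

For one processor the answer is classical. LMS is $H^\infty$ optimal [8], its dimension-free squared-loss bound is tight [9], and gradient descent has minimax regret [10]. For networks, distributed $H^\infty$ filters [11] and robust team theory [12] treat known system matrices, whereas an adaptive sensor learns only the regressors that reach it. In online learning, constant delays are handled optimally by interleaving [13]. For general networks there are regret bounds in terms of independence numbers, missing gradients or graph partitions [14]–[16]. Lower bounds for optimization over dependency graphs appear in [17]. An exact minimax value for an arbitrary communication pattern does not seem to have been known.

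The present paper obtains that value in the dimension-free setting of [9], [10]. Call a data set *causally orthogonal* if each regressor is orthogonal to all those that could have reached it. On such data, no algorithm can be guaranteed to beat the zero predictor. The main result is that this is the only obstruction. For a known network with ideal links, a suitably weighted LMS never does worse, on any admissible data, than the zero predictor does on the worst causally orthogonal data.

Several ingredients are borrowed. Orthogonal adversaries come from [9] and [10]. Converting orthogonality constraints into fixed step coefficients by duality parallels Drori and Taylor [18]. The closed forms use ideas of Dilworth and Stanley [20], [21], and the bridge selection adapts the rule of Mettu and Plaxton [23].

Section II states the problem. Section III gives the exact limits and their single-hop realization under norm bounds. Section IV treats fixed topologies, white noise and noisy links. Section V concludes, and the proofs are in the Appendix.

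*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\circ$ is the entrywise product, and $\langle A,B\rangle:=\operatorname{tr}(A^TB)$. The matrix $D_r$ is diagonal with the entries of $r$, and $\mathbf 1$ is the all-one vector.

## II. Preliminaries and Problem Statement

**a1)** *The communication pattern is a directed acyclic graph with $N$ vertices.*

Typically a vertex $v=(j,t)$ is sensor $j$ in slot $t$. An arc joins $(i,t)$ to $(j,t+1)$ when $j$ hears $i$ in that slot, or when $i=j$. Directed links, delays and failures are all covered. Write $u\prec v$ if a directed path leads from $u$ to $v\ne u$. An *antichain* is a set of vertices no two of which are related in this way.

**a2)** *Vertex $v$ has a regressor $h_v\in\mathbb R^p$ and an observation*

$$x_v=h_v^Ts_v+\epsilon_v,\qquad s_v=\sum_k z_{vk}w_k,\tag{1}$$

*where the finitely many scalars $z_{vk}$ are known, and $w_k\in\mathbb R^p$ and $\epsilon_v$ are unknown.*

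Put $\|w\|^2:=\sum_k\|w_k\|^2$ and $Z_{uv}:=\sum_kz_{uk}z_{vk}$. The *static* model is $s_v=s_0$, for which $Z=\mathbf 1\mathbf 1^T$. Autoregressive drift and sensor-dependent parameters correspond to other choices of $Z$.

**a3)** *The Gram matrix $K=[h_u^Th_v]$ lies in a nonempty compact set $\mathcal K$ of positive semidefinite matrices, and*

$$D_1K_1D_1+D_2K_2D_2\in\mathcal K\tag{2}$$

*whenever $K_1,K_2\in\mathcal K$ and $D_1,D_2$ are diagonal with $D_1^2+D_2^2\preceq I$.*

Property (2) holds for each of the constraints

$$\|h_v\|\le\theta_v,\qquad |h_u^Th_v|\le\rho_{uv},\qquad \Big\|\sum_v\beta_vh_vh_v^T\Big\|\le1\quad(\beta_v\ge0),\tag{3}$$

and hence for any collection of them. For the first two, use the Cauchy–Schwarz inequality. The third reads $D_\beta^{1/2}KD_\beta^{1/2}\preceq I$, which (2) preserves. An idle sensor has $\theta_v=0$.

An *algorithm* predicts $\hat x_v$ as any measurable function of $h_v$, the data $\{(h_u,x_u):u\prec v\}$, and shared independent randomness. It may know the graph, $Z$, $\mathcal K$ and all bounds. Costs of randomized algorithms are expected costs. Define the errors and residuals

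$$e_v:=h_v^Ts_v-\hat x_v,\qquad r_v:=x_v-\hat x_v=e_v+\epsilon_v .$$

Fix $S>0$. Three worst-case criteria are considered.

1. The *$H^\infty$ gain* is the supremum of $\|e\|^2/(\mu^{-1}\|w\|^2+\|\epsilon\|^2)$. Its infimum over algorithms is denoted by $\gamma^2(\mu)$.
2. The *residual energy* is the supremum of $\|r\|^2$ subject to $\|w\|\le S$ and $|\epsilon_v|\le\sigma_v$.
3. For the *regret*, each observation is replaced by a convex 1-Lipschitz loss $\ell_v$, revealed after the prediction. The cost is the supremum of $\sum_v[\ell_v(\hat x_v)-\ell_v(h_v^Ts_v)]$ subject to $\|w\|\le S$. Here $r_v$ denotes minus a subgradient of $\ell_v$ at $\hat x_v$.

All suprema include the regressors allowed by a3).

## III. The Weighted LMS Algorithm

### A. Algorithm Construction

Given fixed scalars $c_{vu}$, *weighted LMS* is the recursion

$$\hat s_v=\sum_{u\prec v}c_{vu}\,g_u,\qquad \hat x_v=h_v^T\hat s_v,\qquad g_v=r_vh_v .\tag{4}$$

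It can be run by forwarding the corrections $g_u$ along the arcs. With zero initialization and ideal links, incremental LMS, diffusion LMS and D-LMS all have this form.

Let $G:=D_rKD_r$ be the Gram matrix of the corrections, and let $C(G):=\sum_{u\prec v}c_{vu}G_{uv}$. Multiplying $e_v$ by $r_v$ and summing gives

$$r^Te=\sum_vg_v^Ts_v-C(G).\tag{5}$$

Since $\sum_vg_v^Ts_v=\sum_kw_k^T\sum_vz_{vk}g_v$, the Cauchy–Schwarz inequality yields

$$\max_{\|w\|\le S}\sum_vg_v^Ts_v=S\sqrt{\langle Z,G\rangle}.\tag{6}$$

In (5), the weights act as Lagrange multipliers for the constraints $G_{uv}=0$, $u\prec v$. Accordingly, define

$$\mathcal K_0:=\{K\in\mathcal K: K_{uv}=0\text{ whenever }u\prec v\},$$

$$\mathcal C:=\{(a,G): a=r\circ r,\ G=D_rKD_r,\ r\in\mathbb R^N,\ K\in\mathcal K\}.$$

**Lemma 1:** *The set $\mathcal C$ is a convex cone. Let $\mathcal D$ be either $\mathcal C$ or its part where all $a_v\le1$. Let $F$ be finite and concave on $\mathcal D$, with $F\le F^*<\infty$ at all points generated by some $K\in\mathcal K_0$. Then there are weights such that $F(a,G)-C(G)\le F^*$ throughout $\mathcal D$.*

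The matching converse rests on a symmetry.

**Lemma 2:** *Fix data obeying (1) with $K\in\mathcal K_0$. Draw a uniformly distributed orthogonal matrix $U$ and independent uniform signs $\chi_v$. Present an algorithm with the admissible data generated by $(\chi_vUh_v,\ Uw_k,\ \chi_v\epsilon_v)$. Then, for every even convex $\ell\ge0$ and every real $y$,*

$$E\,\ell(\chi_vy-\hat x_v)\ge\ell(y).$$

Define

$$\Gamma:=\max_{K\in\mathcal K_0}\lambda_{\max}(Z\circ K),\qquad \mathcal R:=S\max_{K\in\mathcal K_0}\sqrt{\langle Z,K\rangle}.\tag{7}$$

Let $V$ be the largest $\|x\|^2$ among data in dimension $N$ with $K\in\mathcal K_0$, $\|w\|\le S$ and $|\epsilon_v|\le\sigma_v$. Assume $\Gamma>0$, since otherwise all signals $h_v^Ts_v$ vanish. The main result follows.

**Proposition 1:** *Under a1)–a3), each of the following guarantees is met by (4) with suitable weights, which depend neither on the data nor on $p$.*

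*i) For all $w$ and $\epsilon$,*

$$\|e\|^2\le\Gamma\|w\|^2+\|\epsilon\|^2.\tag{8}$$

*ii) The residual energy is at most $V$.*

*iii) The regret is at most $\mathcal R$.*

*If $p\ge N$, no algorithm can lower $V$ or $\mathcal R$, and none can lower $\Gamma$ in (8), even for $\epsilon=0$. In that case $\gamma(\mu)\le1$ if and only if $\mu\Gamma\le1$, and $\gamma^2(\mu)=\mu\Gamma$ whenever $\mu\Gamma\ge1$.*

**Remark 1 (Computing the Weights):** For the constraints (3), with every norm bounded, $\Gamma$ is the value of a semidefinite program. One maximizes $\langle Z,G\rangle$ over $G\succeq0$ and $a\ge0$, subject to

$$\mathbf 1^Ta\le1,\quad G_{vv}\le\theta_v^2a_v,\quad |G_{uv}|\le\rho_{uv}\sqrt{a_ua_v},\quad D_\beta^{1/2}GD_\beta^{1/2}\preceq D_a,$$

and $G_{uv}=0$ for $u\prec v$. The multipliers of these last constraints, divided by $2\Gamma$, are optimal weights. For the static model with norm bounds alone, the program computes a weighted Lovász number [19].

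### B. Flow Interpretation

Consider the static model with only the constraints $\|h_v\|\le\theta_v$. Here one $p$-vector per arc suffices for exact optimality.

A *flow* $\phi$ assigns a nonnegative mass to each directed path, including single vertices. Let $\phi_v$ and $\phi_{uv}$ be the masses through vertex $v$ and arc $(u,v)$, and let $|\phi|$ be the total mass. Require $\phi_v>0$ whenever $\theta_v>0$.

**Algorithm 1: Flow-weighted diffusion.** Each vertex with $\phi_v>0$ computes

$$\hat s_v=\sum_{u\to v}\frac{\phi_{uv}}{\phi_v}\hat s_u^+,\qquad \hat x_v=h_v^T\hat s_v,\qquad \hat s_v^+=\hat s_v+\frac{r_v}{\phi_v}h_v,\tag{9}$$

and transmits $\hat s_v^+$. The other vertices predict zero.

This is adapt-then-combine diffusion [4], with the step-sizes and combination weights both read from one flow. Define

$$W:=\max_{\mathcal A\text{ antichain}}\sum_{v\in\mathcal A}\theta_v^2,\qquad \mathcal P:=\Big\{\psi\ge0:\sum_{v\in\pi}\psi_v\le S^2\text{ for every path }\pi\Big\}.$$

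**Proposition 2:** *For the static model with norm bounds alone,*

$$\Gamma=W,\qquad V=\max_{\psi\in\mathcal P}\sum_v\big(\theta_v\sqrt{\psi_v}+\sigma_v\big)^2,\qquad \mathcal R=\max_{\psi\in\mathcal P}\sum_v\theta_v\sqrt{\psi_v}.\tag{10}$$

*Algorithm 1 meets each guarantee of Proposition 1 with a suitable flow. The converse for $\Gamma$ holds for every $p\ge1$.*

Computing the flow requires advance knowledge of the network. The next algorithm needs none, and adds one scalar to each message. Like constraints consensus [22], it propagates a monotone measure of progress.

**Algorithm 2: Best-progress LMS.** Each vertex $v$ performs three steps.

1. Among the received pairs $(\hat s_u^+,P_u^+)$, adopt one with the largest $P_u^+$ as $(\hat s_v,P_v)$. If none is received, use $(0,0)$.
2. Predict $\hat x_v=h_v^T\hat s_v$.
3. Transmit $\hat s_v^+=\hat s_v+r_vh_v/\|h_v\|^2$ and $P_v^+=P_v+r_v^2/\|h_v\|^2$. If $h_v=0$, forward the pair unchanged.

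**Proposition 3:** *For the static model on any network, Algorithm 2 satisfies*

$$\|e\|\le\sqrt W\,(\|s_0\|+3\nu),\qquad \nu^2:=\sum_{v:\,h_v\ne0}\epsilon_v^2/\|h_v\|^2,\tag{11}$$

*where $W$ is computed from the actual norms $\|h_v\|$.*

*Conversely, consider a deterministic algorithm that sees only $h_v$ and the unlabeled subgraph formed by $v$ and its ancestors, with the ancestors' data. Suppose it guarantees $\|e\|^2\le Aq\|s_0\|^2+B\|\epsilon\|^2$ for unit regressors on all networks whose antichains have at most $q$ vertices. Then $AB\ge q/16$.*

Thus ignorance of the network costs nothing in the noiseless case. With noise, the factor $W$ multiplying the noise energy cannot be avoided, up to a constant, by such algorithms with bounded $A$.

### C. Examples

*1) One processor:* On a path with constant $\theta$ and $\sigma$, (10) gives $\Gamma=\theta^2$, $V=(S\theta+\sigma\sqrt N)^2$ and $\mathcal R=S\theta\sqrt N$. These agree with [8]–[10].

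*2) Sporadic sensing:* Take a fixed graph with $J$ sensors and diameter $D\ge1$, and unit norm bounds. If at most $k$ sensors sample in each slot, then $W\le kD$, because an antichain spans at most $D$ slots. If all sensors sample, then $W=J$, which local LMS already attains. Cooperation then helps only under further structure, such as that of Section IV.

*3) Unequal delays:* Let $(i,\tau)\prec(j,t)$ exactly when $t>\tau+d_i$, over $T>\max_id_i$ slots. The heaviest antichain gives $\Gamma=\sum_i(1+d_i)\theta_i^2$. Moreover, as $T\to\infty$,

$$\mathcal R\sim S\sqrt T\sum_i\theta_i\sqrt{1+d_i}.$$

For the upper bound, split sensor $i$'s data into $1+d_i$ chains. For the lower bound, take $\psi_{(i,t)}=S^2(1+d_i)/(T+\max_jd_j)$.

*4) Least squares is not robust:* Let $J$ sensors share their first observations and then lose their links, with $p=1$ and $h_v=1$. Here $\Gamma=J$, so gain one is achievable at $\mu=1/J$. Consider instead least squares on all available data, with regularization $\delta>0$, over a long horizon. With $s_0=0$ and unit noise in the first slot, its gain is at least $J^2/(\delta+J)$. With $s_0=1$ and no noise, it is at least $\delta^2/(\delta+J)$. Its worst-case gain is therefore at least $J/2$ for every $\delta$.

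## IV. Performance Analysis on Fixed Topologies

Consider the static model on a connected undirected graph with $J$ sensors and hop distance $d$. All sensors sample in slots $1,\dots,T$, with $\|h_v\|\le1$. Messages advance one hop per slot, so $(i,\tau)\prec(j,t)$ exactly when $t-\tau\ge\max\{1,d(i,j)\}$. Two cases are analyzed.

**b1)** *Regressors of different sensors satisfy $|h_u^Th_v|\le\rho$, where $0<\rho\le1$. The noise is arbitrary.*

**b2)** *The regressors are arbitrary and deterministic, $\|s_0\|\le S$, and the noise is i.i.d. Gaussian with mean zero and variance $\sigma^2>0$.*

Let $\mathcal N_j(R)$ be the set of sensors within $R$ hops of $j$. The *cooperation radius* $R_j$ is the smallest integer $R\ge1$ such that

$$R\,|\mathcal N_j(R)|\ge1/\rho\ \text{ under b1)},\qquad R^2|\mathcal N_j(R)|\ge\sigma^2T/S^2\ \text{ under b2)}.\tag{12}$$

Put $\Lambda:=\sum_jR_j$. Let $m$ be the number of distinct scales $k_j:=\lceil\log_2R_j\rceil$. Then $m\le1+\lceil\log_2\max_jR_j\rceil$, and $m=1$ on vertex-transitive graphs.

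### A. Bridge-Sensor Algorithm

Visit the sensors in nondecreasing order of $R_j$. Make $j$ a bridge if no existing bridge lies within $2R_j$ hops. Let $\mathcal B$ be the resulting set.

**Lemma 3:** *The radii satisfy $R_i\le R_j+d(i,j)$, and every sensor $j$ has a bridge within $2R_j$ hops. The sets $\mathcal N_b(R_b)$, $b\in\mathcal B$, are disjoint, and $R_i>R_b/2$ for all $i\in\mathcal N_b(R_b)$.*

Attach each sensor to a nearest bridge along a shortest-path forest. Sensors with the same bridge and the same scale $k$ form a *group*. A group of $n$ sensors uses frames of length $L=2^{k+2}$ and the step-size given by

$$\mu^{-1}=1+3\rho Ln\ \text{ under b1)},\qquad \mu^{-1}=\max\{3Ln,\ \sigma\sqrt{nT}/S\}\ \text{ under b2)}.\tag{13}$$

**Algorithm 3: Bridge LMS.** Frame $f=0,1,\dots$ consists of slots $fL+1,\dots,(f+1)L$.

1. Sensor $j$ maintains $y_j(t):=\sum_{\tau\le t}g_{(j,\tau)}$, which is zero for $t\le0$.
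2. During frame $f$, the group total $Y(f):=\sum_iy_i(fL)$ is summed up the tree to the bridge and sent back down. Set $Y(-1)=0$.
3. During frame $f$, sensor $j$ predicts with

$$\hat s_{(j,t)}=\mu\big[Y(f-1)+y_j(t-1)-y_j((f-1)L)\big].\tag{14}$$

The round trip fits in one frame because members are within $L/2$ hops of their bridge. Each tree link carries at most one $p$-vector in each direction per group and frame. As with the multipliers in [1], accumulated quantities are transmitted, which keeps link errors from building up.

### B. Performance Limits

**Proposition 4:** *Let $T\ge\max_jR_j$.*

*i) Under b1) with ideal links, Algorithm 3 satisfies*

$$\|e\|^2\le(2m+24)\,\rho\Lambda\,\|s_0\|^2+\|\epsilon\|^2,$$

*while the optimal constant in (8) satisfies $\Gamma\ge\rho\Lambda/8$.*

*ii) Under b2) with ideal links, Algorithm 3 satisfies $E\|e\|^2\le35S^2\Lambda$. If $p\ge T$, every algorithm has worst-case $E\|e\|^2\ge S^2\Lambda/(28m)$.*

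*iii) Additive link errors of total energy $\|\eta\|^2$ change the error sequence of Algorithm 3 by at most $\sqrt{J/\rho}\,\|\eta\|$ in norm. Under b2), take $\rho=1$.*

For example, on a square toroidal grid, (12) and part i) give

$$\Gamma\asymp\max\{1,\ J\rho^{2/3}\}.\tag{15}$$

**Remark 2 (Comparison With Existing Algorithms):** Consider a time-invariant recursion (4). Let $c(k)$ be the weight that sensor $j$ gives to its own correction of age $k$, and suppose $c(k)\to c_\infty>0$. If the recursion satisfies (8) under b1) for all horizons, with a constant $\Gamma'$, then $\Gamma'\ge c(1)/c_\infty$.

To see this, give sensor $j$ a constant unit regressor $h$, and give all other sensors zero data. Any residual sequence can be produced by a suitable noise. Use (5) and the identity

$$\|e\|^2-\|\epsilon\|^2=2r^Te-\|r\|^2.\tag{16}$$

The choice $r=(1,-1)$, $s_0=0$ gives $c(1)\le1$. The choice $r=\mathbf 1$, $s_0=Th/\Gamma'$ with $T\to\infty$ gives $c_\infty\ge1/\Gamma'$.

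For D-LMS with uniform gains and a convergent consensus loop, $c(1)/c_\infty=J$. For adapt-then-combine diffusion with a common step-size and a primitive doubly stochastic matrix $M$, the ratio is $JM_{jj}$. With self-weights bounded away from zero, both need $\Gamma'$ of order $J$ however small $\rho$ is, in contrast with (15).

## V. Concluding Remarks

For known networks with ideal links and regressor classes obeying a3), LMS with fixed scalar weights attains the dimension-free minimax limits exactly. For a static parameter under norm bounds, a flow takes the place of the Hamiltonian cycle of incremental LMS. On fixed graphs, the radii (12) determine the value of cooperation and a suitable bridge spacing, up to the factor $m$.

Three questions remain open. The general converse may be loose when $p$ is small. The exactly optimal weights for a general class may require more than one vector per arc. Finally, no optimality is claimed for the link-noise constant, and transmit power has not been constrained.

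## Appendix

### A. Proof of Lemma 1

The set $\mathcal C$ is closed under nonnegative scaling. Take two of its points, generated by $(r_1,K_1)$ and $(r_2,K_2)$. Put $r_v:=(r_{1v}^2+r_{2v}^2)^{1/2}$ and $D_i:=\operatorname{diag}(r_{iv}/r_v)$, with $0/0:=0$. Their sum is generated by $r$ and $D_1K_1D_1+D_2K_2D_2$, which lies in $\mathcal K$ by (2). Hence $\mathcal C$ and $\mathcal D$ are convex.

Let $\Pi(a,G):=(G_{uv})_{u\prec v}$ and $\mathcal U:=\Pi(\mathcal D)$. For every sign vector $\chi$, the map $\xi_{uv}\mapsto\chi_u\chi_v\xi_{uv}$ is a linear bijection of the convex set $\mathcal U$ onto itself. It therefore preserves the relative interior. The images of any point average to zero, so $0$ is in the relative interior of $\mathcal U$.

The function $\omega(\xi):=\sup\{F(a,G):(a,G)\in\mathcal D,\ \Pi(a,G)=\xi\}$ is concave and exceeds $-\infty$ on $\mathcal U$. A point with $\Pi=0$ is generated by some $K\in\mathcal K_0$, because (2) permits zeroing the rows and columns of $K$ where $r_v=0$. Thus $\omega(0)\le F^*$.

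Being finite at a relative interior point, $\omega$ is finite on $\mathcal U$ and has a supergradient $c$ at $0$ [24, Thms. 7.2 and 23.4]. Therefore $F(a,G)\le\omega(0)+C(G)$ on $\mathcal D$. □

### B. Proof of Lemma 2

The transformed Gram matrix is $D_\chi KD_\chi\in\mathcal K$. The transformed observations are $\chi_ux_u$, and all norms are unchanged.

Let $Q$ be the reflection that sends $h_v$ to $-h_v$ and fixes its orthogonal complement, with $Q=I$ if $h_v=0$. It fixes every $h_u$ with $u\prec v$. Replacing $(U,\chi_v)$ by $(UQ,-\chi_v)$ thus preserves the joint law and everything that vertex $v$ sees. Hence $\chi_v$ is uniform given $\hat x_v$, and

$$E\,\ell(\chi_vy-\hat x_v)=\tfrac12E[\ell(y-\hat x_v)+\ell(y+\hat x_v)]\ge\ell(y).\qquad\square$$

### C. Proof of Proposition 1

*Guarantee i).* Apply Lemma 1 on $\mathcal C$ with $F=\frac12(\langle Z,G\rangle/\Gamma-\mathbf 1^Ta)$. Since $\langle Z,G\rangle=r^T(Z\circ K)r$, one can take $F^*=0$. By (5), (6) and (16),

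$$\|e\|^2-\|\epsilon\|^2\le\Gamma\|w\|^2+\langle Z,G\rangle/\Gamma-2C(G)-\|r\|^2\le\Gamma\|w\|^2.$$

*Guarantee ii).* On $\mathcal C$, use the concave function

$$F=S\sqrt{\langle Z,G\rangle}+\sum_v\sigma_v\sqrt{a_v}-\tfrac12\mathbf 1^Ta.$$

Given $r$ and $K\in\mathcal K_0$, realize $K$ in $\mathbb R^N$. Choose $w$ attaining (6) and $\epsilon_v=\sigma_v\operatorname{sign}r_v$. Then $F=r^Tx-\|r\|^2/2\le\|x\|^2/2\le V/2$. With the weights of Lemma 1, all admissible data satisfy

$$\|r\|^2=2r^Te+2r^T\epsilon-\|r\|^2\le2[F-C(G)]\le V.$$

*Guarantee iii).* Use $F=S\sqrt{\langle Z,G\rangle}$ on the part of $\mathcal C$ where all $a_v\le1$. There $K\in\mathcal K_0$ implies $G\in\mathcal K_0$, so one can take $F^*=\mathcal R$. The subgradients satisfy $|r_v|\le1$. By convexity, the regret is at most $r^Te\le F-C(G)\le\mathcal R$.

*Converses.* For $p\ge N$, every $K\in\mathcal K_0$ is realizable. In each case below, Lemma 2 bounds an average over admissible data, and hence the worst case.

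For i), take $\epsilon=0$ and a maximizing $K$. By (6), some unit $w$ has $\sum_v(h_v^Ts_v)^2=\Gamma$. Apply Lemma 2 with the square loss and $y=h_v^Ts_v$.

For ii), use data attaining $V$, the square loss, and $y=x_v$.

For iii), take $\epsilon=0$, a maximizing $K$, and $w$ attaining (6) for $r=\mathbf 1$. Then $\sum_v|x_v|\ge\mathcal R$. Present the losses $|\cdot-\chi_vx_v|$. The comparator $Uw$ has zero loss, and the algorithm's expected loss is at least $\sum_v|x_v|$.

Finally, i) and its converse give $\mu\Gamma\le\gamma^2(\mu)\le\max\{1,\mu\Gamma\}$. □

### D. Proof of Proposition 2

*Lower bounds.* Given $\psi\in\mathcal P$, define intervals $I_v=[l_v,l_v+\psi_v)$ in topological order. Here $l_v$ is the largest right endpoint among the in-neighbors of $v$, or zero if there are none. Every right endpoint is a path sum, so $I_v\subset[0,S^2]$. Also, $u\prec v$ implies that $I_u$ and $I_v$ are disjoint.

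In $L^2[0,S^2]$, take $s_0\equiv1$ and $h_v=\theta_v1_{I_v}/\sqrt{\psi_v}$, with $h_v=0$ if $\psi_v=0$. These regressors are causally orthogonal, $\|s_0\|=S$, and $h_v^Ts_0=\theta_v\sqrt{\psi_v}$. Project $s_0$ onto their span to obtain dimension at most $N$. Taking $\epsilon_v=\sigma_v$ for $V$, and using (6) for $\mathcal R$, shows that both are at least the maxima in (10).

The vertices whose intervals contain a given point form an antichain. Integrating over that point gives $\sum_v\theta_v^2\psi_v\le WS^2$. Equality holds when $\psi$ is $S^2$ times the indicator of a heaviest antichain. Scalar regressors $\theta_v$ on that antichain, and zero elsewhere, give $\Gamma\ge W$. Lemma 2 applies to them in any dimension.

*Upper bounds.* Let $\phi_{0v}$ be the mass of paths starting at $v$. By (9) and convexity,

$$\phi_v\|s_0-\hat s_v^+\|^2\le\phi_{0v}\|s_0\|^2+\sum_{u\to v}\phi_{uv}\|s_0-\hat s_u^+\|^2-2r_ve_v+\frac{\theta_v^2r_v^2}{\phi_v}.$$

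Sum over $v$ and use $\sum_v\phi_{uv}\le\phi_u$. With $0/0:=0$, this gives

$$2r^Te\le|\phi|\,\|s_0\|^2+\sum_v\frac{\theta_v^2r_v^2}{\phi_v}=|\phi|\,\|s_0\|^2+\sum_v\sup_{y\ge0}\big(2\theta_v|r_v|\sqrt y-\phi_vy\big).\tag{17}$$

For continuous concave functions $f_v$ on $[0,\infty)$, Lagrange duality for the path constraints gives

$$\max_{\psi\in\mathcal P}\sum_vf_v(\psi_v)=\min_\phi\Big\{S^2|\phi|+\sum_v\sup_{y\ge0}[f_v(y)-\phi_vy]\Big\}.\tag{18}$$

The minimum is attained because these constraints are strictly feasible. In each case below, run Algorithm 1 with a minimizing flow. Finiteness of (18) forces $\phi_v>0$ whenever $\theta_v>0$.

- For $f_v(y)=\theta_v^2y$, the flow has $\phi_v\ge\theta_v^2$ and $|\phi|=W$. Then (16) and (17) give (8) with constant $W$.
- For $f_v(y)=(\theta_v\sqrt y+\sigma_v)^2$, insert (17) in $\|r\|^2=2r^Te+2r^T\epsilon-\|r\|^2$. Since $2|r_v|(\theta_v\sqrt y+\sigma_v)-r_v^2\le f_v(y)$, the residual energy is at most (18).
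- For $f_v(y)=2\theta_v\sqrt y$, (17) and $|r_v|\le1$ bound twice the regret by (18).

By the converses in Proposition 1, applied with $p=N$, these guarantees are at least $\Gamma$, $V$ and $\mathcal R$. This proves (10). □

### E. Proof of Proposition 3

An update decreases the squared distance to $s_0$ by $(r_v^2-2r_v\epsilon_v)/\|h_v\|^2$. Trace any transmitted pair back through the vertices that produced it. The Cauchy–Schwarz inequality gives

$$0\le\|s_0\|^2-P_v^++2\nu\sqrt{P_v^+},$$

so $P_v^+\le(\|s_0\|+2\nu)^2$.

If $u\prec v$, then $P_u^+\le P_v$. The vertices whose intervals $[P_v,P_v^+)$ contain a given point therefore form an antichain. Integrating over that point,

$$\sum_{h_v\ne0}r_v^2=\sum_v\|h_v\|^2(P_v^+-P_v)\le W(\|s_0\|+2\nu)^2.$$

Also $\sum_{h_v\ne0}\epsilon_v^2\le W\nu^2$, and $e_v=0$ when $h_v=0$. The triangle inequality gives (11).

For the converse, use one unit regressor $h$ everywhere. Let $\alpha_n$ be the prediction at the $n$th vertex of a path whose earlier observations all equal one. Taking $q$ disjoint paths with $s_0=h$ and no noise gives $\sum_n(1-\alpha_n)^2\le A$. Hence $\alpha_n>1/2$ for some $n\le4A+1$.

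Now take $s_0=0$ and a path of $n-1$ vertices with unit noise, whose last vertex has $q$ noiseless children. If $n=1$, take $q$ isolated vertices. Each of these $q$ vertices predicts $\alpha_n$, so $q/4\le B(n-1)\le4AB$. □

### F. Proof of Lemma 3

The inclusion $\mathcal N_i(R_j+d(i,j))\supseteq\mathcal N_j(R_j)$ gives the first claim, and the selection rule gives the second.

If bridge $b'$ is selected after $b$, then $d(b,b')>2R_{b'}\ge R_b+R_{b'}$. This proves disjointness.

Suppose that $i\in\mathcal N_b(R_b)$ has $R_i\le R_b/2$. Then $i$ was visited before $b$, and after that visit a bridge lay within $2R_i\le R_b$ hops of $i$. That bridge is within $2R_b$ hops of $b$, which contradicts the selection of $b$. □

### G. Proof of Proposition 4

*A group inequality.* Restrict all vectors to one group. Each member $j$ satisfies $4R_j\le L<8R_j$.

Let $\mathcal X$ consist of the pairs $(v,v)$ and the ordered pairs at different sensors whose frame indices differ by at most one. For every other pair, (14) gives the earlier correction weight $\mu$ at the later vertex. Hence

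$$2C(G)=\mu\Big\|\sum_vg_v\Big\|^2-\mu\sum_{(u,v)\in\mathcal X}G_{uv}.$$

By (5),

$$2r^Te\le\mu^{-1}\|s_0\|^2+\mu\sum_{(u,v)\in\mathcal X}K_{uv}r_ur_v.\tag{19}$$

Each row of $\mathcal X$ has at most $3L(n-1)$ off-diagonal entries. Under either choice in (13), with $\rho=1$ for b2), the last term of (19) is therefore at most $\|r\|^2$. By (16),

$$\|e\|^2\le\mu^{-1}\|s_0\|^2+\|\epsilon\|^2.\tag{20}$$

*Upper bound in i).* Lemma 3 and (12) give $\rho\sum_{i\in\mathcal N_b(R_b)}R_i\ge1/2$ for each bridge, so $|\mathcal B|\le2\rho\Lambda$. Sum (20) over the groups. Their values of $\mu^{-1}$ add up to at most $m|\mathcal B|+24\rho\Lambda\le(2m+24)\rho\Lambda$.

*Lower bound in i).* Let $T_j$ be the largest power of two not exceeding $\max\{1,R_j/2\}$, so that $T_j>R_j/4$. Use only the first $T':=\max_jT_j$ slots, and set later regressors to zero.

Partition these slots, for sensor $j$, into consecutive windows of length $T_j$. For $v=(j,t)$, let $\zeta_v\in\mathbb R^{T'}$ be $\sqrt{\rho/(2T_j)}$ times the indicator of the window containing $t$. The Gram matrix $H$ of these vectors has entries in $[0,\rho/2]$, and

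$$\lambda_{\max}(H)\ge\sum_v\frac{(\zeta_v^T\mathbf 1)^2}{T'}=\frac\rho2\sum_jT_j\ge\frac{\rho\Lambda}8.$$

Let $\Delta$ retain the entries of $H$ on causally related pairs. Suppose $\Delta_{uv}\ne0$ for $u=(i,\tau)$ and $v=(j,t)$. Then $\tau$ and $t$ share a dyadic window of length $l:=\max\{T_i,T_j\}\ge2$, and $d(i,j)\le l-1$.

By Lemma 3, $2l\le\max\{R_i,R_j\}\le R_j+l-1$, so $l\le R_j-1$. Row $v$ of $\Delta$ thus has at most $(R_j-1)|\mathcal N_j(R_j-1)|<1/\rho$ nonzero entries. Consequently $\|\Delta\|\le1/2$.

Set $K:=H-\Delta+I/2\succeq H$. Its diagonal entries are at most one, its other entries lie in $[0,\rho/2]$, and it vanishes on related pairs. Hence $K\in\mathcal K_0$ and $\Gamma\ge\rho\Lambda/8$.

*Upper bound in ii).* By induction, a prediction in frame $f$ depends only on the sensor's own earlier noise and on other sensors' noise in frames up to $f-2$. Thus $E[r^Te]=E\|e\|^2$, and $E[r_ur_v]=E[e_ue_v]$ for off-diagonal pairs in $\mathcal X$. Taking expectations in (19),

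$$2E\|e\|^2\le S^2/\mu+\mu\sigma^2nT+3\mu Ln\,E\|e\|^2.$$

By (13), each group satisfies

$$E\|e\|^2\le3LnS^2+2S\sigma\sqrt{nT}\le4LnS^2+\sigma^2T/L.$$

The terms $4LnS^2$ add up to at most $32S^2\Lambda$. A sensor $j$ attached to bridge $b$ has $R_b\le3R_j$. The frame lengths at $b$ are therefore distinct powers of two, each at least $4R_b/3$. By (12) and Lemma 3, their terms $\sigma^2T/L$ add up to at most

$$\frac{3\sigma^2T}{2R_b}\le\frac32S^2R_b|\mathcal N_b(R_b)|\le3S^2\sum_{i\in\mathcal N_b(R_b)}R_i.$$

Disjointness gives the total $35S^2\Lambda$.

*Lower bound in ii).* Choose a scale $k$ with $\sum_{j:k_j=k}R_j\ge\Lambda/m$, and put $l:=\max\{1,2^{k-1}\}$. Form $\lfloor T/l\rfloor$ consecutive windows of length $l$. They cover at least $T/2$ slots.

In each window, give all sensors the same new coordinate vector as regressor. Let the corresponding coordinates of $s_0$ be independent and uniform on $\pm\alpha$, where $\alpha^2=S^2l/T$. Set the remaining regressors and coordinates to zero. Then $\|s_0\|\le S$.

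Consider a sensor $j$ of scale $k$. If $k=0$, it has no observation of the current coordinate. Otherwise $l<R_j$, and it has at most $l|\mathcal N_j(l)|<\sigma^2/\alpha^2$ such observations.

Any guess of the current sign is therefore wrong with probability at least $\Pr[\mathcal N(0,1)>1]>1/7$. Each prediction has mean-square error at least $\alpha^2/7$. This sensor contributes at least $S^2l/14\ge S^2R_j/28$. Summing over the chosen scale proves the bound.

*Part iii).* For fixed regressors, the algorithm is linear in $(s_0,\epsilon,\eta)$. It suffices to take $s_0=0$ and $\epsilon=0$.

The total received by a sensor differs from $Y(f)$ by a sum of at most $2J$ distinct link errors, all from that group and frame. Let $\delta_v$ be the resulting direct perturbation of the prediction. Each received total is used for at most $L$ slots, so within a group

$$\|\delta\|^2\le2J\mu^2Ln\,\|\eta\|^2.$$

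The sequence $e+\delta$ is the error of the ideal-link recursion driven by observation noise $-\delta$. Hence (20) gives $\|e+\delta\|\le\|\delta\|$, and so $\|e\|\le2\|\delta\|$.

By (13), $\mu^2Ln\le1/(12\rho)$ under b1), and $\mu^2Ln\le1/9$ under b2). In both cases $\|e\|^2\le(J/\rho)\|\eta\|^2$. Summing over the groups completes the proof. □
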